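\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SR}{S\mathcal{R}}

\title{\bf The Price of an Opponent: Learning Zero-Sum Games from Nonlinear Expert Ensembles by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single agent that can fit a model by least squares can also learn to act at a nearly optimal rate. We ask whether this remains true against an opponent. In each of $K$ single-round episodes, an unknown $n_1\times n_2$ zero-sum game is determined by i.i.d.\ expert games through a model in an arbitrary finite class $\F$. The learner observes the opponent's action and one noisy payoff. We propose \texttt{RootMat}, which makes polynomially many calls to a weighted least-squares oracle that accepts arbitrary real labels. Its saddle-point regret against every adaptive opponent is $\tilde{\mathcal O}(\ln|\F|\sqrt{n_1n_2K})$, with no linearity or eluder-dimension assumption. For two columns, and $\ln|\F|$ between about $n_1$ and $\sqrt{K/n_1}$, this is optimal up to logarithms among learners that reach $\F$ only through polynomially many convex-loss fits. The statistical rate is $\sqrt{n_1K\ln|\F|}$, and least squares attains it when there is one column. A second column therefore squares the dependence on the model class. Finally, regression on well-specified data alone is not enough: polynomial-time learning of $2\times2$ games from clipped linear ensembles, at any polynomial rate, would make DNF formulas PAC learnable in polynomial time.
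\end{abstract}

\section{INTRODUCTION}

Game models are usually built from data. Pan and Zhu \cite{pan} proposed to learn a changing zero-sum game from an ensemble of \textit{expert games} revealed before each episode. The true game is a function $\boldsymbol h$ of the ensemble and an unknown parameter. When $\boldsymbol h$ is linear, they combine least squares with optimism and obtain sublinear \textit{saddle-point regret}, the shortfall from the values of the true games. They ask about richer function classes, and about exploration by randomization.

For a single agent, richer classes are well understood. Contextual bandits reduce to regression at a nearly optimal rate, whatever the class \cite{fr,falcon}. One would like the same for games, so that any method for fitting game models becomes a method for playing them.

The obstacle is that the opponent decides which column is observed. A bandit learner can test every prediction by exploring. A player cannot test a prediction about a column that her opponent avoids, yet that prediction may keep her away from her best row. Confidence ellipsoids deal with this for linear models. For general models, pointwise confidence intervals can stay wide for exponentially many episodes.

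We determine the cost of this obstacle when the expert games are i.i.d., each episode has one round, and the true model lies in a finite class $\F$.
\begin{itemize}
\item[1)] \textit{Least squares is sufficient.} With a weighted least-squares oracle that accepts arbitrary labels, the regret over $K$ episodes is $\tilde{\mathcal O}(\ln|\F|\sqrt{n_1n_2K})$ against any adaptive opponent (Theorem~\ref{upper}). To our knowledge, this is the first sublinear guarantee for arbitrary classes of games that is based on a regression oracle.
\item[2)] \textit{It cannot reach the statistical rate.} Polynomially many fits with arbitrary convex losses leave regret $\tilde\Omega(\ln|\F|\sqrt{n_1K})$, already with two columns and a stationary opponent. This holds for $\ln|\F|$ between about $n_1$ and $\sqrt{K/n_1}$ (Theorem~\ref{lower}). Convexity is the cause: an oracle that also accepts negative weights restores the dependence $\sqrt{\ln|\F|}$.
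\item[3)] \textit{Predicting the observed payoffs is not sufficient.} For clipped linear ensembles, both prediction and the bandit problem take polynomial time. Learning $2\times2$ games is as hard as learning DNF formulas (Theorem~\ref{dnf}).
\end{itemize}

The algorithm rests on one change to the usual exploration bonus. If row $i$ has probability $\mu_i$ and entry $(i,j)$ has squared uncertainty $v_{ij}$, we add $\sqrt{\mu_iv_{ij}}$ in place of $\mu_i\sqrt{v_{ij}}$. This makes the optimistic value concave in $v$, so the search for an optimistic model becomes a concave program. The larger bonus is still affordable against an adaptive opponent. We solve the program approximately with an ensemble of randomly perturbed least-squares fits.

In cybersecurity terms, the negative results describe an attacker who uses an exploit only where the defense against it fails. The defender's payoff model is then never contradicted, although it is wrong where it matters.

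Section~\ref{form} gives the model and Section~\ref{related} reviews earlier work. Section~\ref{theory} contains the algorithm, the main results and the regret analysis. Section~\ref{case} treats clipped ensembles, and Section~\ref{concl} concludes.

\section{PROBLEM FORMULATION}\label{form}

\subsection{Changing Games with Side Information}
A maximizing row player $\mathrm P_1$ and a minimizing column player $\mathrm P_2$ have action sets $[n_1]$ and $[n_2]$. Let $n=n_1n_2$, and let $\Pi^1$ be the simplex over $[n_1]$. The value of a matrix $A$ is $\val(A)=\max_{\mu\in\Pi^1}\min_j\sum_i\mu_iA_{ij}$.

There are $K\ge2$ episodes. Episode $k$ starts by revealing a \textit{context} $x_k=(M^{(k)}_1,\dots,M^{(k)}_S)$ of $S$ expert games. A \textit{model} $f$ maps contexts to matrices in $[0,1]^{n_1\times n_2}$. For $z=(x,i,j)$ we write $f(z)=f(x)_{ij}$.

\subsection{Model Assumption and Learning Protocol}
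\begin{assumption}\label{model}
Each $x_k$ is drawn from an unknown distribution $\rho$, independently of the past. The true game of episode $k$ is $f^*(x_k)$, where $f^*$ belongs to a finite class $\F$. The learner knows a number $D\ge\ln(K|\F|)$.
\end{assumption}

\subsubsection{Feedback}
After seeing $x_k$, the players choose mixed strategies $\mu_k$ and $\nu_k$ and draw $i_k$ and $j_k$ independently. The opponent may use $f^*$, the whole past, $x_k$ and $\mu_k$. We call the opponent \textit{stationary} if $j_k$ is a fixed function of $x_k$. The learner then observes $j_k$ and a payoff $r_k\in[0,1]$ with conditional mean $f^*(z_k)$, where $z_k=(x_k,i_k,j_k)$.

\subsubsection{Access to the Model Class}
\begin{assumption}[Least-squares oracle]\label{oracle}
Given finitely many points $z'_l$, labels $y_l\in\R$ and weights $\omega_l\ge0$, the oracle returns a model $f\in\F$ that minimizes $\sum_l\omega_l(f(z'_l)-y_l)^2$ up to an additive error of $1$. Returned models can be evaluated at any point.
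\end{assumption}
A \textit{signed} oracle also accepts negative weights. For the lower bound we allow a \textit{convex-loss oracle} on a finite context set. It takes a convex function $\psi_z$ for every point $z$ and returns the full table of an exact minimizer of $\sum_z\psi_z(f(z))$. Ties are broken by a fixed order on $\F$. Least squares is a special case.

\subsection{Performance Metric}
Following \cite{pan}, the saddle-point regret is
\[
\SR=\E\Big[\sum_{k=1}^K\big(\val(f^*(x_k))-r_k\big)\Big].
\]
There are two natural benchmarks. A learner who can enumerate $\F$ can run \texttt{Exp4} \cite{auer} with one expert per model, each recommending its model's maximin strategy. The expert for $f^*$ earns at least the value against every column, so $\SR=\mathcal O(\sqrt{n_1K\ln|\F|})$. If $n_2=1$, the problem is a contextual bandit, and regret $\mathcal O(\sqrt{n_1KD})$ is attained with $\mathcal O(\ln K)$ least-squares calls \cite{falcon}.

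\section{RELATED WORK}\label{related}

\subsection{Learning Unknown Games}
Regret against the value of a fixed unknown matrix was studied in \cite{olo}, with instance-dependent rates in \cite{maiti,zhang}. Linear and kernel models with side information appear in \cite{pan,sessa,xiang}. General function classes are treated in \cite{jin,huang}, where the bounds depend on eluder-type dimensions and the algorithms maximize the game value over a confidence set. We need neither, but we assume i.i.d.\ contexts.

\subsection{Oracle-Efficient Contextual Bandits}
The reductions to regression in \cite{fr,falcon,xu} rely on the learner's control over what is observed. Algorithms for i.i.d.\ contexts and adversarial rewards \cite{syrgkanis,banihashem} can be applied to games. They give regret of order $K^{2/3}$ and need a sampler for $\rho$. They also need an oracle that optimizes over policies, here the maximin policies of all models.

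Several of our tools have precedents. The counting argument in Lemma~\ref{cost} adapts \cite{xu,xie}. Square roots of probabilities are familiar as the Tsallis regularizer \cite{audibert}, and perturbed least squares is a known exploration method \cite{osband,ishfaq}. Estimating a radius from random linear objectives is studied in \cite{brieden}. The iteration in Lemma~\ref{optimism} is a Frank--Wolfe method \cite{jaggi} with an approximation oracle, in the spirit of \cite{kkl}.

\subsection{Computational Barriers}
Hazan and Koren \cite{hk} prove oracle lower bounds for adversarial online learning. Golowich, Moitra and Rohatgi \cite{gmr} separate multi-step reinforcement learning from regression. Our separations hold for one-step problems with i.i.d.\ contexts. The block decomposition in Lemma~\ref{decoy} is modeled on \cite{ms}. Theorem~\ref{dnf} uses the link between one-sided learning of conjunctions and learning DNF, due to Kalai, Kanade and Mansour \cite{kkm}.

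\section{THEORETICAL ANALYSIS}\label{theory}

The algorithm and its analysis use the parameters
\[
\beta=4D,\qquad \Gamma=288D,\qquad \lambda=K^3,\qquad L=\lceil\Gamma\rceil^2K^4 .
\]
With a signed oracle we take $\Gamma=6$ instead. For the upper bounds we assume $K\ge\max\{32,n,\Gamma\}$, since otherwise they follow from $\SR\le K$.

\subsection{Confidence Bounds on the Played Entries}
Let $\hat f_k$ be the oracle's unit-weight fit to $(z_\tau,r_\tau)_{\tau\le k}$, and let $\|e\|_k^2=\sum_{\tau\le k}e(z_\tau)^2$. Let $p_k(x,i,j)$ be the probability of the pair $(i,j)$ in episode $k$, given $x_k=x$ and everything that precedes $x_k$. Put $N_k=\sum_{\tau\le k}p_\tau$. These counts depend on the opponent's rule and are used only in the analysis. We write $\E_x$ for expectation over a fresh $x\sim\rho$.

\begin{lemma}\label{conf}
With probability at least $1-2/K$, for all $k$ and all $f,f'\in\F$,
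\begin{equation}\label{good}
\|f^*-\hat f_k\|_k^2\le\beta,\qquad
\E_x\sum_{i,j}\big[N_k\,(f-f')^2\big](x,i,j)\le2\|f-f'\|_k^2+\beta .
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta_\tau=r_\tau-f^*(z_\tau)$ and $e=f-f^*$. By Hoeffding's lemma, $\exp(2\sum_{\tau\le k}\eta_\tau e(z_\tau)-\frac12\|e\|_k^2)$ is a supermartingale. By Ville's inequality and a union bound, its exponent stays below $D$ for all $k$ and $f$, except with probability $1/K$. For $f=\hat f_k$ this gives
\[
\|e\|_k^2\le2\sum_{\tau\le k}\eta_\tau e(z_\tau)+1\le\tfrac12\|e\|_k^2+D+1,
\]
which proves the first bound.

For $X\in[0,1]$ we have $\E e^{-X}\le e^{-\E X/2}$. Apply this conditionally to $X_\tau=(f-f')^2(z_\tau)$, whose mean given the past is $\bar X_\tau=\E_x\sum_{i,j}p_\tau(f-f')^2$. Then $\sum_{\tau\le k}(\bar X_\tau/2-X_\tau)\le2D$ for all $k,f,f'$, except with probability $|\F|^2e^{-2D}\le1/K$.
\end{proof}

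\subsection{The Square-Root Bonus Algorithm}
For a payoff matrix $A$ and a nonnegative matrix $v$, define
\begin{equation}\label{G}
G(A,v)=\max_{\mu\in\Pi^1}\ \min_{j}\ \sum_i\Big(\mu_iA_{ij}+\sqrt{\mu_iv_{ij}}\Big).
\end{equation}
Squares, square roots and positive parts of arrays are taken entrywise.

\begin{lemma}\label{Gprop}
\begin{enumerate}
\item[(a)] $G(A,v)$ is concave in $v$.
\item[(b)] $G(A,(A'-A)^2)\ge\val(A')$ for every matrix $A'$.
\item[(c)] $|G(A,u)-G(A,v)|\le\|\sqrt u-\sqrt v\|_F$, and $G(A,u)\le G(A,v)+\sum_{i,j}\sqrt{(u_{ij}-v_{ij})_+}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The geometric mean is jointly concave. A minimum over $j$ and a partial maximum over $\mu$ preserve concavity, which gives (a). Part (b) follows from $\sqrt{\mu_i}\,|A'_{ij}-A_{ij}|\ge\mu_i(A'_{ij}-A_{ij})$. The first bound in (c) is the Cauchy--Schwarz inequality with $\sum_i\mu_i=1$. The second follows from $\sqrt{u_{ij}}\le\sqrt{v_{ij}}+\sqrt{(u_{ij}-v_{ij})_+}$.
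\end{proof}

Fix $k\ge1$ and write $\hat f=\hat f_k$. Let $Z=[k]\times[n_1]\times[n_2]$ index all entries of all past games, whether played or not. A function of $(x,i,j)$ defines a vector in $\R^Z$ by evaluation at the points $(x_\tau,i,j)$. Each model proposes the uncertainty function
\[
\phi_f=\frac{\Gamma\,(f-\hat f)^2}{\kappa_f},\qquad \kappa_f=\max\big\{1,\ \|f-\hat f\|_k^2/\beta\big\}.
\]
The divisor discounts models that disagree with the data. We seek an average of such functions that makes $G$ large on past contexts. To do so we use the smoothed objective
\begin{equation}\label{Phi}
\Phi(v)=\max_{u\in[0,1]^Z}\Big\{\sum_{\tau\le k}G(\hat f(x_\tau),u_\tau)-\lambda\|(u-v)_+\|_2^2\Big\},\qquad v\in\R^Z,
\end{equation}
where $u_\tau$ is the block of $u$ for episode $\tau$.

The subroutine $\texttt{Search}(w)$ takes $w\in[0,1]^Z$. It tries each scale $s=6\beta\,2^p/K$, for $p=0,\dots,\lceil3\log_2K\rceil$, a total of $\lceil16\ln(K^2L)\rceil$ times. A trial draws independent uniform signs $(\xi_z)_{z\in Z}$ and calls the oracle on the following data:
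\begin{itemize}
\item each played point $z_\tau$, with weight $1$ and label $\hat f(z_\tau)$;
\item each $z\in Z$, with weight $1/|Z|$ and label $\hat f(z)+\frac12|Z|\,s\,\xi_z\sqrt{w_z}$.
\end{itemize}
Among the returned models, it outputs one with the largest $\langle w,\phi_f\rangle$.

\begin{algorithm}[ht]
\caption{\texttt{RootMat}}
Play arbitrarily in episode $1$\;
\For{$k=1,\dots,K-1$}{
Fit $\hat f=\hat f_k$ and set $v_0=0$\;
\For{$l=1,\dots,L$}{
Let $u$ attain the maximum in $\Phi(v_{l-1})$, and set $w=(u-v_{l-1})_+$\;
Set $f=\texttt{Search}(w)$ and $v_l=(1-1/l)\,v_{l-1}+\phi_f/l$\;
}
Observe $x_{k+1}$ and let $\mu_{k+1}$ attain the maximum in $G(\hat f(x_{k+1}),v_L(x_{k+1}))$\;
Play $i_{k+1}\sim\mu_{k+1}$, and observe $j_{k+1}$ and $r_{k+1}$\;
}
\end{algorithm}

The function $v_L$ is stored as a weighted list of models, so it can be evaluated at a new context. Problems \eqref{G} and \eqref{Phi} are explicit second-order cone programs of polynomial size, which we treat as solved exactly.

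\subsection{Main Results}
Below, $C$ and $c$ denote positive absolute constants.

\begin{theorem}[Upper bound]\label{upper}
Under Assumptions~\ref{model} and~\ref{oracle}, \texttt{RootMat} makes $\operatorname{poly}(K)$ oracle calls on lists of length at most $2nK$. Against every opponent,
\[
\SR\le C\,D\sqrt{n_1n_2K}\,\ln K .
\]
With a signed oracle, a variant of \texttt{Search} gives $\SR\le C\sqrt{D\,n_1n_2K}\,\ln K$.
\end{theorem}

\begin{corollary}\label{param}
Let the contexts be i.i.d.\ and let the true game be $\boldsymbol h(x;\theta^*)$, with $\theta^*$ in the ball of radius $B$ in $\R^d$. Suppose each entry of $\boldsymbol h$ lies in $[0,1]$ and is $\Lambda$-Lipschitz in $\theta$. Given an exact weighted least-squares solver over the ball, $\operatorname{poly}(K)$ calls suffice to obtain, against every opponent,
\[
\SR\le C\,d\sqrt{n_1n_2K}\,\ln K\,\ln\big(dK(2+B\Lambda)\big).
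\]
\end{corollary}

\begin{theorem}[Oracle lower bound]\label{lower}
Let $n_1\ge2$, $n_2=2$, $Q\ge1$ and $\ell=\ln(100Q)$. Let $t$ be an integer with
\[
256\,n_1\ell\le t\le\sqrt{K\ell/n_1}.
\]
Consider any randomized learner that accesses $\F$ only through at most $Q$ calls to a convex-loss oracle. It may know $\rho$ and use unlimited computation. There is an instance satisfying Assumption~\ref{model}, with a stationary opponent, such that
\[
\ln|\F|\le C\,t\ln K\qquad\text{and}\qquad \SR\ge c\,t\sqrt{n_1K/\ell}.
\]
\end{theorem}

For the last result, let $\clip(y)=\min\{1,\max\{0,y\}\}$. The \textit{clipped ensembles} are the models
\begin{equation}\label{clipped}
\boldsymbol h(x;\theta)=\clip\Big(\sum_{s=1}^S\theta_sM_s\Big),\qquad\theta\in\{-S,\dots,S\}^S .
\end{equation}

\begin{theorem}[Hardness without an oracle]\label{dnf}
Suppose a learner runs in time $\operatorname{poly}(S,K)$ and, for some constants $a,\alpha>0$, has $\SR\le S^aK^{1-\alpha}$ on all $2\times2$ clipped ensembles with i.i.d.\ contexts, noiseless payoffs and a stationary opponent. Then polynomial-size DNF formulas are PAC learnable in polynomial time.
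\end{theorem}

\begin{remark}\normalfont
\begin{enumerate}
\item[(a)] For $n_2=2$, polynomial $Q$, and the range in Theorem~\ref{lower}, the optimal regret is $\tilde\Theta(\ln|\F|\sqrt{n_1K})$. At the top of that range, with $n_1=2$, the regret is linear in $K$, whereas \texttt{Exp4} attains $\tilde{\mathcal O}(K^{3/4})$.
\item[(b)] The conclusion of Theorem~\ref{dnf} is false under standard average-case assumptions \cite{dss,dv}.
\item[(c)] If episodes have $T$ rounds, as in \cite{pan}, run one copy of \texttt{RootMat} for each round index. The bounds of Theorem~\ref{upper} are multiplied by $T$. We do not claim that this dependence on $T$ is optimal.
\end{enumerate}
\end{remark}

\subsection{Regret Analysis}
\subsubsection{Technical Lemmas}
For fixed $k$, write $e^*=f^*-\hat f$ and $v^*=(e^*)^2$. The first lemma shows that perturbed fits find uncertainty wherever the true model has it, after inflation by $\Gamma$.

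\begin{lemma}\label{search}
Suppose $\|e^*\|_k^2\le\beta$. For every $w\in[0,1]^Z$, with probability at least $1-1/(K^2L)$, the output $f$ of $\texttt{Search}(w)$ satisfies
\begin{equation}\label{success}
\langle w,\phi_f\rangle\ge\langle w,v^*\rangle-K^{-4}.
\end{equation}
With a signed oracle and $\Gamma=6$, a deterministic search with $\mathcal O(\ln K)$ calls achieves \eqref{success}.
\end{lemma}
\begin{proof}
Write $\|e\|_w^2=\langle w,e^2\rangle$ and $a=\|e^*\|_w$. Then $a\le\sqrt{nk}\le K$. If $a\le K^{-2}$ there is nothing to prove. Otherwise some scale satisfies $6\beta\le sa\le12\beta$. Consider a trial at this scale, and put $X(e)=\sum_z\xi_z\sqrt{w_z}\,e(z)$.

Up to a constant, the oracle's objective at $e=f-\hat f$ is
\[
\|e\|_k^2-sX(e)+\frac1{|Z|}\sum_ze(z)^2 .
\]
The last term lies in $[0,1]$. So the returned $e$ maximizes $sX(e)-\|e\|_k^2$ up to an error of $2$.

The variable $X(e^*)$ is symmetric, with variance $a^2$ and fourth moment at most $3a^4$. The Paley--Zygmund inequality gives $X(e^*)\ge a/2$ with probability at least $3/32$. Hoeffding's inequality gives $X(f-\hat f)\le\sqrt{2D}\,\|f-\hat f\|_w$ for all $f\in\F$, except with probability $|\F|e^{-D}\le1/32$. Both events hold with probability at least $1/16$. In that case
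\[
s\sqrt{2D}\,\|e\|_w-\|e\|_k^2\ge sa/2-\beta-2\ge\beta .
\]
Hence $s\sqrt{2D}\,\|e\|_w\ge\beta\kappa_f\ge\beta\sqrt{\kappa_f}$, and
\[
\langle w,\phi_f\rangle=\frac{\Gamma\|e\|_w^2}{\kappa_f}\ge\frac{\Gamma\beta^2}{2Ds^2}\ge\frac{\Gamma a^2}{288D}=a^2 .
\]
The repetitions reduce the failure probability to $1/(K^2L)$.

A signed oracle can maximize $s\|e\|_w^2-\|e\|_k^2$ up to an error of $1$. Try $s=3\beta\,2^p/K^2$ for $p=0,\dots,\lceil6\log_2K\rceil$ and keep the best model. One scale has $3\beta\le sa^2\le6\beta$. It yields $s\|e\|_w^2\ge\beta+\|e\|_k^2\ge\beta\kappa_f$, so $6\|e\|_w^2/\kappa_f\ge a^2$.
\end{proof}

\begin{lemma}[Optimism on average]\label{optimism}
If \eqref{success} holds in all $L$ iterations, then
\[
\frac1k\sum_{\tau\le k}\Big[\val(f^*(x_\tau))-G(\hat f(x_\tau),v_L(x_\tau))\Big]\le\frac{Cn\ln K}K .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{Gprop}(a), the objective in \eqref{Phi} is jointly concave in $(u,v)$, so $\Phi$ is concave. Let $u$ be a maximizer at $v$ and let $w=(u-v)_+$. Keep the same $u$ at another point $v'$, and use the scalar inequality $(y-y')_+^2\le(y_+-y')^2$. This gives
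\begin{equation}\label{smooth}
\Phi(v')\ge\Phi(v)+2\lambda\langle w,v'-v\rangle-\lambda\|v'-v\|_2^2 .
\end{equation}
The finite concave function $\Phi$ has a supergradient at $v$, and \eqref{smooth} forces it to equal $2\lambda w$.

Let $\delta_l=\Phi(v^*)-\Phi(v_l)$. In iteration $l$, inequality \eqref{success} and concavity give
\[
2\lambda\langle w,\phi_f-v_{l-1}\rangle\ge2\lambda\langle w,v^*-v_{l-1}\rangle-2/K\ge\delta_{l-1}-2/K .
\]
All coordinates of $\phi_f$ and $v_{l-1}$ lie in $[0,\Gamma]$. Thus \eqref{smooth} yields
\[
l\,\delta_l\le(l-1)\,\delta_{l-1}+2/K+\lambda nk\Gamma^2/l .
\]
Summing over $l$ gives $\delta_L\le2/K+nk(1+\ln L)/K$, where $L\le K^6$.

Taking $u=v^*$ in \eqref{Phi} and using Lemma~\ref{Gprop}(b), we get $\Phi(v^*)\ge\sum_\tau\val(f^*(x_\tau))$. Also $\sqrt y-K^3y^2\le1/K$ for all $y\ge0$, so Lemma~\ref{Gprop}(c) gives
\[
\Phi(v_L)\le\sum_{\tau\le k}G(\hat f(x_\tau),v_L(x_\tau))+nk/K .
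\]
These two bounds and the bound on $\delta_L$ prove the claim.
\end{proof}

The ensemble has $L\gg k$ members, so a union bound over ensembles cannot carry this optimism to a new context. The next lemma gives a bound that does not depend on $L$.

\begin{lemma}[Generalization]\label{general}
Let $\mathcal G$ consist of the functions $x\mapsto G(f(x),v(x))$ with $f\in\F$ and $v\in\operatorname{conv}\{\Gamma(f'-f)^2:f'\in\F\}$. For $k\le K$,
\[
\E\sup_{g\in\mathcal G}\Big|\frac1k\sum_{\tau\le k}g(x_\tau)-\E_xg(x)\Big|\le C\sqrt{\frac{n\Gamma D}k}\,\ln K .
\]
\end{lemma}
\begin{proof}
We use Maurey's sampling argument. Write $v$ as the mean of a random function $\Gamma(f'-f)^2$, and let $v'$ be the average of $m$ independent copies. At each point, $\E(v'-v)^2\le\Gamma v/m$. If $v>0$ then $(\sqrt{v'}-\sqrt v)^2\le(v'-v)^2/v$, and if $v=0$ then $v'=0$ almost surely. By Lemma~\ref{Gprop}(c), for every $x$,
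\[
\E\big[G(f(x),v'(x))-G(f(x),v(x))\big]^2\le n\Gamma/m .
\]
Hence, under any distribution of contexts, $|\F|^{m+1}$ functions cover $\mathcal G$ in $L^2$ at scale $\sqrt{n\Gamma/m}$.

Members of $\mathcal G$ are bounded by $R=2\sqrt{n\Gamma}$. For $\varepsilon\le R$, the covering numbers therefore satisfy $\ln\mathcal N(\varepsilon)\le9n\Gamma D/\varepsilon^2$. Symmetrization and Dudley's entropy bound \cite[Chapters 4--5]{wainwright} bound the expected supremum by
\[
C\Big(\frac R{\sqrt k}+\frac1{\sqrt k}\int_{R/\sqrt k}^R\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon\Big),
\]
which has the stated order.
\end{proof}

It remains to pay for the bonus on the columns that are actually played. Let $b_k=\sqrt{v_L}+|e^*|$, with both terms computed from the first $k$ episodes.

\begin{lemma}[Cost of the bonus]\label{cost}
If \eqref{good} holds for all $k,f,f'$, then
\[
\sum_{k=1}^{K-1}\E_x\sum_{i,j}\big[\sqrt{p_{k+1}}\,b_k\big](x,i,j)\le\sqrt{14\,\Gamma\beta\,nK\ln(1+K)} .
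\]
\end{lemma}
\begin{proof}
By \eqref{good}, $\E_x\sum N_k(f-\hat f)^2\le3\beta\kappa_f$ for every $f$, where unmarked sums run over $(i,j)$. Hence $\E_x\sum N_kv_L\le3\Gamma\beta$ and $\E_x\sum N_kv^*\le3\beta$. It follows that $\E_x\sum N_kb_k^2\le12\Gamma\beta$. Since $b_k^2\le4\Gamma$ and $\sum(1/n+p_{k+1})=2$,
\[
\E_x\sum(1/n+N_{k+1})\,b_k^2\le12\Gamma\beta+8\Gamma\le14\Gamma\beta .
\]
For each fixed $x$, telescoping and Jensen's inequality give
\[
\sum_{k\le K}\ \sum\frac{p_k}{1/n+N_k}\le\sum\ln(1+nN_K)\le n\ln(1+K).
\]
Now apply the Cauchy--Schwarz inequality jointly over $k$, $x$ and $(i,j)$.
\end{proof}

\subsubsection{The Proof of the Upper Bounds}
\begin{proof}[Proof of Theorem~\ref{upper}]
Let $E$ be the event that \eqref{good} always holds and that every search satisfies \eqref{success}. By Lemmas~\ref{conf} and~\ref{search}, $\mathbb P(E^c)\le3/K$. Let $R_{k+1}\le1$ be the expected regret of episode $k+1$, given everything that precedes $x_{k+1}$.

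Put $g_k(x)=G(\hat f(x),v_L(x))$. This function lies in $\mathcal G$, because $\kappa_f\ge1$ and the convex hull in Lemma~\ref{general} contains $0$. The strategy $\mu$ chosen at context $x$ satisfies, for every column $j$,
\[
\sum_i\mu_if^*(x,i,j)\ge g_k(x)-\sum_i\sqrt{\mu_i}\,b_k(x,i,j).
\]
Average over the opponent's strategy $\nu$ and use $\nu_j\sqrt{\mu_i}\le\sqrt{p_{k+1}(x,i,j)}$. We obtain
\[
R_{k+1}\le\underbrace{\E_x\big[\val(f^*(x))-g_k(x)\big]}_{\text{(A)}}+\underbrace{\E_x\sum_{i,j}\sqrt{p_{k+1}}\,b_k}_{\text{(B)}} .
\]
On $E$, Lemma~\ref{optimism} bounds (A) by
\[
\frac{Cn\ln K}K+\Big|\E_x\val(f^*(x))-\frac1k\sum_{\tau\le k}\val(f^*(x_\tau))\Big|+\sup_{g\in\mathcal G}\Big|\frac1k\sum_{\tau\le k}g(x_\tau)-\E_xg\Big| .
\]
The middle term has mean at most $1/\sqrt k$, and Lemma~\ref{general} bounds the mean of the last. On $E$, Lemma~\ref{cost} bounds the sum of the terms (B). The first episode and the event $E^c$ together contribute at most $4$. Summing over $k$ and using $n\le K$ gives
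\[
\SR\le C\sqrt{\Gamma DnK}\,\ln K .
\]
The choices $\Gamma=288D$ and $\Gamma=6$ give the two claims. The number of calls is $\mathcal O(\Gamma^2K^5\ln^2K)$, with $\Gamma\le K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{param}]
Every scale satisfies $s\le12\beta K^2\le K^3$, and $|Z|\le K^2$. Each submitted objective is therefore $2K^5$-Lipschitz in $f$ for the uniform norm. Round the solver's output toward zero, to a grid of mesh $1/(2K^5\Lambda\sqrt d)$. This changes the objective by at most $1$. So Assumptions~\ref{model} and~\ref{oracle} hold for the class consisting of the grid models and the true model, with $D=\mathcal O(d\ln(dK(2+B\Lambda)))$.
\end{proof}

\subsection{The Computational Lower Bound}
We hide the true model among public \textit{decoys}. The true model is small where the opponent reveals it and large, with random signs, elsewhere. A convex loss cannot reward large magnitude without guessing these signs, and the decoys fit every such guess better.

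\subsubsection{The Hard Instances}
We use payoffs in $\{-1,1\}$ with means in $[-1,1]$. Rescaling to $[0,1]$ halves the regret and preserves convexity of losses. Set
\[
q=n_1-1,\qquad m=100K^2,\qquad \delta=\frac18\sqrt{\frac tK},\qquad
\Delta=\frac\delta{16}\sqrt{\frac{qt}\ell}=\frac t{128}\sqrt{\frac q{K\ell}} .
\]
The conditions on $t$ give $\delta\le\Delta\le1/128$ and $n_1\le K$.

Contexts are uniform on $[m]$. For example, context $x$ can be a single expert game with all entries $x/m$. Let $Y=[m]\times[q]$ and $V=\{\pm\delta,\pm2\Delta\}$. Each $g\in V^Y$ defines a model whose game at $x$ has the rows
\[
\text{safe row: }(0,\ 0),\qquad\text{risky row }i\in[q]:\ \big(g(x,i)-\Delta,\ \Delta\big).
\]

\textit{The true model.} Draw independent uniform signs $\sigma_{x,i}$. Independently for each $x$, let $\iota_x=0$ with probability $1/2$, and otherwise let $\iota_x$ be uniform on $[q]$. Set $g^*(x,i)=2\Delta\sigma_{x,i}$ if $i=\iota_x$, and $g^*(x,i)=\delta\sigma_{x,i}$ otherwise. The opponent plays column $1$ if $\iota_x=0$, and column $2$ otherwise.

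\textit{The decoys.} Identify $Y$ with $\{1,\dots,|Y|\}$. Fix a Hadamard matrix $H$ whose order is a power of two in $[|Y|,2|Y|)$. A \textit{pattern} $u\in\{\pm1\}^Y$ is formed by cutting $Y$ into at most $t+1$ intervals and copying, on each interval, the corresponding entries of a row of $H$ or $-H$. A decoy is an element of $V^Y$ that equals $\delta u$, for some pattern $u$, on all but at most $t$ coordinates.

There are at most $(4|Y|)^{3t+1}$ decoys. The class $\F$ consists of the decoys and $g^*$, and ties are broken in favor of decoys, in a fixed order. Since $|Y|\le100K^3$, we have $\ln|\F|\le Ct\ln K$. Models differ only through $g$. So, up to a constant, every query has the form $\Psi(g)=\sum_{y\in Y}\psi_y(g_y)$ with each $\psi_y$ convex.

\begin{lemma}\label{decoy}
Every query determines a vector $\zeta\in[-1,1]^Y$ with $\|\zeta\|_2^2\le t$ and the following property. If $g\in V^Y$ and $\langle\zeta,g\rangle\le\delta t/\sqrt2$, then some decoy $g'$ has $\Psi(g')\le\Psi(g)$.
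\end{lemma}
\begin{proof}
Let $\gamma_y=(\psi_y(-\delta)-\psi_y(\delta))/(2\delta)$. Outside $(-\delta,\delta)$, the convex function $\psi_y$ lies above the line through its values at $\pm\delta$. Since $|g_y|\ge\delta$,
\begin{equation}\label{chord}
\psi_y(g_y)-\psi_y(\delta u_y)\ge\gamma_y(\delta u_y-g_y)\qquad\text{for }u_y=\pm1 .
\end{equation}
If $\gamma$ has at most $t$ nonzero coordinates, take $\zeta=0$. Let $g'$ copy $g$ on those coordinates and follow any scaled pattern elsewhere. Then \eqref{chord} proves the claim.

Otherwise, by continuity, there is $\vartheta>0$ with $\sum_y\min\{1,\gamma_y^2/\vartheta^2\}=t$. Let $\zeta$ be $\gamma/\vartheta$ truncated to $[-1,1]$, so that $\|\zeta\|_2^2=t$. Scan $Y$, closing an interval as soon as its sum of $\zeta_y^2$ reaches $1$. This produces at most $t+1$ intervals $I$, each with $\|\zeta_I\|_2^2\le2$. By Parseval's identity, some row of $\pm H$ has inner product at least $\|\zeta_I\|_2\ge\|\zeta_I\|_2^2/\sqrt2$ with $\zeta_I$. These rows form a pattern $u$ with $\langle\zeta,u\rangle\ge t/\sqrt2$.

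At most $t$ coordinates have $|\gamma_y|>\vartheta$. On these, let $g'_y$ be whichever of $g_y$ and $\delta u_y$ has the smaller loss. Then
\[
\psi_y(g_y)-\psi_y(g'_y)\ge\max\{0,\gamma_y(\delta u_y-g_y)\}\ge\vartheta\zeta_y(\delta u_y-g_y),
\]
because $\vartheta\zeta_y/\gamma_y\in(0,1)$. Elsewhere let $g'_y=\delta u_y$. There $\gamma_y=\vartheta\zeta_y$, so \eqref{chord} gives the same final bound. Summing over $y$,
\[
\Psi(g)-\Psi(g')\ge\vartheta\big(\delta t/\sqrt2-\langle\zeta,g\rangle\big)\ge0 .\qedhere
\]
\end{proof}

\subsubsection{The Proof of Theorem~\ref{lower}}
Define an \textit{ideal run} in which the oracle minimizes over the decoys only. Its answers depend only on the queries. Couple it with the real run, so that the two agree until $g^*$ strictly beats every decoy on some query.

\textit{The posterior.} Condition on the learner's view in the ideal run when it makes a query, and suppose no context has repeated so far. The likelihood factorizes over contexts, so the $\iota_x$ remain independent. Each has its prior law, equals $0$, or is uniform on $[q]$. In every case $\mathbb P(\iota_x=i)\le1/q$ for $i\in[q]$.

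Given the $\iota_x$ as well, the signs are independent. They are uniform, except at the at most $K$ coordinates where a risky row met column $1$. At such a coordinate, one payoff $r\in\{\pm1\}$ was observed. By Bayes' rule, the posterior mean of $g^*_y$ is $r\delta^2/(1-r\Delta)$, which is at most $2\delta^2$ in absolute value.

\textit{A query rarely finds $g^*$.} Let $\zeta$ be given by Lemma~\ref{decoy}. Given the $\iota_x$, the mean of $\langle\zeta,g^*\rangle$ is at most $2\delta^2\sqrt{Kt}=\delta t/4$.

The sum $W=\sum_{x:\iota_x\ne0}\zeta_{x,\iota_x}^2$ has independent terms in $[0,1]$ and mean at most $t/q$. Hence $\E e^W\le e^{2t/q}$, and $W\le2t/q+\ell\le3t/q$ except with probability $e^{-\ell}$. For such values of the $\iota_x$,
\[
\sum_y\zeta_y^2(g^*_y)^2\le\delta^2t+12\Delta^2t/q .
\]
By Hoeffding's inequality, except with further probability $e^{-\ell}$, the variable $\langle\zeta,g^*\rangle$ exceeds its mean by at most
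\[
\sqrt{2\ell\,(\delta^2t+12\Delta^2t/q)}\le\delta t\sqrt{\frac{2+24}{256}}<\frac{\delta t}3 .
\]
Since $1/4+1/3<1/\sqrt2$, some decoy is then at least as good as $g^*$.

Some context repeats with probability at most $1/200$. So the probability that a context repeats or that the two runs differ is at most $1/200+2Qe^{-\ell}=1/40$.

\textit{The regret.} In the ideal run, the row chosen at a new context is independent of that context's variables. The safe row earns $0$. A risky row earns $\frac12(-\Delta)+\frac12\Delta=0$ on average. Let $X_k$ be the mean payoff of the entry played in the real run. Let $X'_k$ be its counterpart in the ideal run, replaced by $0$ unless $x_1,\dots,x_k$ are distinct. Then $\E X'_k=0$. Both variables lie in $[-2\Delta,\Delta]$, and they differ with probability at most $1/40$. Hence $\E X_k\le3\Delta/40$.

The value of the game is always nonnegative. With probability $1/4$, some risky row equals $(\Delta,\Delta)$, and the value is $\Delta$. Averaged over $g^*$, the regret is therefore at least
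\[
K\Delta\Big(\frac14-\frac3{40}\Big)\ge\frac{t}{768}\sqrt{\frac{qK}\ell}.
\]
Some fixed $g^*$ attains this average. Rescaling the payoffs and using $q\ge n_1/2$ completes the proof. \qed

\section{CASE STUDY}\label{case}
We now examine the clipped ensembles \eqref{clipped}, which add saturation to the linear model of \cite{pan}. Here $\ln|\F|=\mathcal O(S\ln S)$, so the games are statistically easy. The link is monotone and Lipschitz, so the played entries can be predicted in polynomial time by an online version of GLMtron. For $n_2=1$ this gives regret $\operatorname{poly}(S,n_1)\cdot\tilde{\mathcal O}(K^{3/4})$ in polynomial time \cite{fr}. We show that a second column makes the problem as hard as learning DNF.

\subsection{A Honeypot Game}
A network has a configuration $\chi\in\{0,1\}^d$. The defender either stays passive (row $1$) or deploys a honeypot (row $2$). The attacker uses either a stealthy exploit (column $1$) or a crude one (column $2$). The honeypot always catches the crude exploit. It catches the stealthy one exactly when an unknown conjunction $\tau(\chi)$ of literals holds. The true game is
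\[
\begin{pmatrix}1/2&1/2\\ \tau(\chi)&1\end{pmatrix},\qquad\text{with value }\frac{1+\tau(\chi)}2 .
\]
This is a clipped ensemble with $S=d+2$. Let $E_{21}$ be the matrix whose only nonzero entry is a $1$ in position $(2,1)$. The expert games are $\chi_sE_{21}$ for $s\le d$, the matrix $E_{21}$, and the displayed matrix with $\tau$ replaced by $0$. If $I_+$ and $I_-$ index the positive and negative literals of $\tau$, the weights can be read from
\[
\tau(\chi)=\clip\Big(1-|I_+|+\sum_{s\in I_+}\chi_s-\sum_{s\in I_-}\chi_s\Big),
\]
and the last expert has weight $1$.

\subsection{The Proof of Theorem~\ref{dnf}}
We are given i.i.d.\ examples $(\chi,y)$ from an arbitrary distribution, labeled by a DNF with at most $q$ terms. If $|\mathbb P(y=1)-1/2|\ge1/(16q)$, a constant predictor has accuracy at least $1/2+1/(16q)$. Otherwise $\mathbb P(y=1)\ge7/16$, so some term $\tau$ has $\mathbb P(\tau=1)\ge7/(16q)$.

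Consider the honeypot game for this term, against the stationary attacker who plays column $1+y$. If $y=0$, then $\tau(\chi)=0$. So row $1$ always pays $1/2$ and row $2$ always pays $y$. We can therefore simulate the interaction from the examples, without knowing $\tau$.

Let $\hat y_k=1$ if the learner plays row $2$, and $\hat y_k=0$ otherwise. Then
\[
r_k=\tfrac12+\tfrac12\hat y_k(2y_k-1),\qquad \mathbf 1\{\hat y_k=y_k\}=1-y_k+\hat y_k(2y_k-1).
\]
Take $K=\lceil(16qS^a)^{1/\alpha}\rceil$, so that $\SR/K\le1/(16q)$. It follows that
\[
\frac1K\sum_{k\le K}\mathbb P(\hat y_k=y_k)=\mathbb P(y=0)+\mathbb P(\tau=1)-\frac{2\,\SR}K\ge\frac12+\frac1{4q}.
\]
Stop the simulation before a uniformly random episode and fix the learner's random bits. This gives a polynomial-time predictor with expected accuracy at least $1/2+1/(4q)$. Its accuracy is at least $1/2+1/(8q)$ with probability at least $1/(4q)$.

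Repeat this procedure polynomially many times, and compare the resulting predictors and the two constants on fresh examples. We obtain a weak learner with advantage $1/(32q)$ under every distribution. By Schapire's theorem \cite{schapire}, polynomial-time weak learning under every distribution implies polynomial-time PAC learning. \qed

\medskip
This is consistent with Theorem~\ref{upper}. The randomized labels in \texttt{Search} are not generated by any model in the class, so a method that fits only well-specified data does not implement Assumption~\ref{oracle}.

\section{CONCLUSIONS AND FUTURE WORKS}\label{concl}

\subsection{Conclusions}
With i.i.d.\ expert games and a correct finite model class, least squares on arbitrary labels is enough to learn zero-sum games at rate $\sqrt K$ against any adaptive opponent. A concave square-root bonus and an ensemble of perturbed fits replace the confidence ellipsoid. The resulting factor $\ln|\F|$ cannot be reduced to the statistical $\sqrt{\ln|\F|}$ by polynomially many convex-loss fits. Unless DNF is efficiently learnable, fitting only the observed payoffs does not suffice for efficient learning.

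\subsection{Future Works}
Our bounds differ by a factor $\sqrt{n_2}$, apart from logarithms, and we do not know the correct dependence on the number of columns. The number of oracle calls is a large polynomial that we have not optimized. It would also be useful to find the optimal rate for long episodes, and to extend the square-root bonus to Markov games.

\end{document}
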